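# The Round Complexity of Byzantine-Robust Distributed Learning from Validated Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Byzantine-robust stochastic ADMM of Lin, Li and Ling, the master checks that every message lies in a box and then uses only the sum of the messages. Secure aggregation with input validation imposes the same interface. This paper asks how fast any algorithm with this interface can learn.

We consider well-conditioned, $\mu$-strongly convex problems in dimension $d$, with a Byzantine fraction $\delta\le1/3$ and regular gradients of covariance at most $\sigma^2I$. There are $T$ rounds of messages of length $D$, with $TD\ge d$. Each message is checked against a public set that ignores its sender's past, and each sum involves at least $(D+d)/\delta^2$ workers. Logarithmic factors are suppressed. With $\rho=\max\{1,\sqrt d/D^{1/4},d/\sqrt{TD}\}$, we prove that the minimax error is $(\sigma/\mu)(\sqrt{\delta\rho}+\delta\rho)$ whenever $T\ge\delta^{3/2}d/\sqrt D$ or $\delta\rho\le1$. For the remaining parameters we prove a weaker lower bound. It still shows that, for every $\delta$, reaching the error floor takes $1+d/\sqrt D$ rounds, which is $\sqrt d$ for model-sized messages. The lower bounds hold with exact gradients and unlimited local computation. They rest on a reduction in which the Byzantine workers make each sum depend on only a few linear measurements of the unknown parameter.

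## 1. Introduction

Federated learning leaves the training data with the workers, but their updates can still disclose those data. Secure aggregation [3] therefore shows the master only the sum of the updates. The strongest defenses against Byzantine workers, however, compare individual updates, and reconciling the two requirements is a recognized problem [4]. Input validation [5, 6, 7] offers a compromise. Each worker proves that its hidden message lies in a public set, and the master receives the sum of the valid messages. We call this a *validated sum*.

The stochastic alternating direction method of multipliers (ADMM) of Lin, Li and Ling [1] shows that validated sums already permit robust learning. Its workers upload dual variables in $[-\lambda,\lambda]^d$, and its master uses only their sums. With $q$ Byzantine workers, its squared error after $k$ iterations is bounded by $O(1/k)$ plus a term proportional to $d\lambda^2q^2$.

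Is such slow convergence a feature of the algorithm or of the interface? For quadratic losses with condition number one and exact gradients, a master that sees individual messages finishes in one round. One might hope that well-chosen, adaptive validity sets need only a few more. We show that they can need polynomially many in the dimension.

**Related works.** When individual vectors are visible and their covariance is at most $\sigma^2I$, spectral filtering estimates their mean with error $O(\sigma\sqrt\delta)$ [8]. This order is optimal [12], and such estimators have been applied to distributed learning [10, 11]. Optimal oracle complexity and acceleration are studied in [13, 14], again with visible messages.

Several defenses need only sums. Examples are robust stochastic aggregation (RSA) [2], the stochastic ADMM [1], centered clipping [15], and the geometric median computed by secure averaging [16]. Under a covariance assumption, their guarantees lose a factor of order $\sqrt d$. Running a spectral method on blocks of coordinates is suggested in [11], and the resulting loss of robustness is exploited in [17]. Our algorithm combines random blocks with the subspace halving of Lai, Rao and Vempala [9].

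Lower bounds for manipulation attacks under local privacy or communication constraints appear in [18, 19]. There, the master sees each message. A scalar validated sum is essentially a statistical query of tolerance $\delta$, a model studied for means in [20, 21]. For vector messages the tolerance region is an arbitrary convex body chosen by the master, and this is the difficulty we address. Our proof borrows Pisier's use of Bernstein's inequality to isolate a linear term [22], the subspace iteration of Milman and Pisier [23], and the pigeonhole method of discrepancy theory [24].

**Our contributions.** The following statements hold up to logarithmic factors, for well-conditioned problems and sums over sufficiently many workers. Section 4 gives the precise conditions.

(i) We prove an error lower bound for every adaptive, randomized protocol that uses $T$ validated sums of length $D$. With more workers, it also covers arbitrary nonconvex validity checks on $D$-bit messages in a finite abelian group.

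(ii) We give an algorithm with real-valued messages that matches this bound when $T\ge\delta^{3/2}d/\sqrt D$, and whenever the optimal error is at most $\sigma/\mu$.

(iii) For every $\delta\le1/3$, we determine the number of rounds needed to reach the error floor. It is $1+d/\sqrt D$.

## 2. Problem Formulation

There are one master and $m$ workers. At most $q\ge1$ workers are Byzantine, and $\delta=q/m\le1/3$. The regular workers form an unknown set $\mathcal R$ of size $r$. Regular worker $i$ has a differentiable cost $f_i$, for instance an expected loss plus a regularizer. The goal is to approximate

$$x^*=\arg\min_{x\in\mathbb R^d}f(x),\qquad f=\frac1r\sum_{i\in\mathcal R}f_i .$$

As in [1], the Byzantine workers collude and know the regular workers' data and messages.

**Definition 1 (Validated-sum protocol).** A $(D,T)$-protocol with minimum cohort size $n_0\le m$ has $T$ rounds of the following form.

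1. The master broadcasts arbitrary information. This includes a cohort $S$ of at least $n_0$ workers and a nonempty compact convex set $K\subset\mathbb R^D$.
2. Every worker $i\in S$ submits a message $M_i\in K$. A regular message is any measurable function of the worker's index, cost, private randomness, and all broadcasts so far.
3. The master learns $\sum_{i\in S}M_i$ and nothing else.

The master may be randomized and adaptive. It finally outputs $\hat x$. In a *finite* $(D,T)$-protocol, $K$ is instead any nonempty subset of an abelian group with at most $2^D$ elements, and the sum is taken in that group.

Running the stochastic ADMM for $T$ iterations gives a $(d,T)$-protocol with $K=[-\lambda,\lambda]^d$. So does RSA, if the workers compute their own sign vectors. Checks that compare a worker's messages across rounds are outside Definition 1.

Our bounds are expressed through

$$\rho_0=\max\Big\{1,\frac{\sqrt d}{D^{1/4}}\Big\},\qquad \rho(D,T)=\max\Big\{\rho_0,\frac d{\sqrt{TD}}\Big\}.$$

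We write $|\cdot|$ for the Euclidean norm, $P_U$ for the orthogonal projection onto a subspace $U$, and $z_U=P_Uz$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 3. Algorithm Development

We first estimate one gradient. Suppose regular worker $i$ holds $y_i\in\mathbb R^d$. Assume these vectors have mean $\bar y$ with $|\bar y|\le\Delta$, and covariance at most $\sigma^2I$. All workers take part in every round.

Fix an integer block size $1\le b\le d$ with $3b^2\le D$, and a number $\Gamma\ge\log(d(2+\Delta/\sigma)/\delta)$. For a large absolute constant $C_1$, set

$$\bar\rho=\sqrt{d/b},\qquad \tau=4\max\{1,(\delta\bar\rho)^{-1/2}\},\qquad t=C_1\tau\sigma\sqrt\Gamma .$$

**Location rounds.** To *locate* a unit vector $u$, the master bisects $[-\Delta,\Delta]$. It announces the midpoint $v$, and each worker submits $\operatorname{sgn}(\langle u,y_i\rangle-v)\in[-1,1]$. The master keeps the upper half if the sum is nonnegative, and the lower half otherwise. Once the interval has length at most $\sigma$, it returns any point of the interval.

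**Moment rounds.** For a $k$-dimensional subspace $U$, the validity set is

$$K_U=\operatorname{conv}\Big(\{0\}\cup\{(1,w,ww^\top):w\in U,\ |w|\le3t\sqrt k\}\Big).$$

These messages have at most $3k^2$ entries. A worker who shifts the mean within $K_U$ must also report variance in the direction of the shift. The master can therefore trust the directions of low variance and examine the others again.

**Algorithm 1 (Gradient estimation from validated sums).**

1. Locate the $d$ coordinate directions to obtain $a\in\mathbb R^d$. Let $\mathcal R'$ consist of the regular workers with $|y_i-a|\le(\tau+4)\sigma\sqrt d$. Each worker knows whether it belongs to $\mathcal R'$.
2. Draw a uniformly random orthonormal basis and split it into $\lceil d/b\rceil$ blocks of at most $b$ vectors. For each block in parallel, let $U$ be its span and repeat until $U=\{0\}$:
   - Put $k=\dim U$. Locate an orthonormal basis of $U$ to obtain $a^U\in U$.
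   - Each $i\in\mathcal R'$ computes $w_i=P_Uy_i-a^U$ and submits $(1,w_i,w_iw_i^\top)$ if $|w_i|\le3t\sqrt k$. All other regular workers submit $0$.
   - Divide the sum by its first entry to obtain a mean $\hat w$ and a covariance $\hat\Sigma$. Let $U_-$ be spanned by $\lceil k/2\rceil$ eigenvectors of $\hat\Sigma$ with the smallest eigenvalues.
   - Record $P_{U_-}(a^U+\hat w)$ and replace $U$ by $U\cap U_-^\perp$.
3. Output the sum $\hat y$ of the recorded vectors.

Parallel messages are concatenated up to length $D$ and checked against the product of their validity sets.

**Proposition 1 (Gradient estimation).** Algorithm 1 uses at most $C\Gamma^2(1+db/D)$ rounds. Against any attack, with probability at least $1-\exp(-3\Gamma)$,

$$|\hat y-\bar y|\le C\Gamma\sigma\big(\sqrt{\delta\bar\rho}+\delta\bar\rho\big).$$

*Proof.* See Appendix A. ∎

For learning, the master runs projected gradient descent and calls Algorithm 1 with $y_i=\nabla f_i(x^k)$ at iteration $k$.

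## 4. Convergence Analysis

**Assumption 1 (Strong convexity and smoothness).** The function $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $|x^*|\le R_0$. We write $\kappa=L/\mu$.

**Assumption 2 (Bounded covariance).** For every $x$,

$$\frac1r\sum_{i\in\mathcal R}\big(\nabla f_i(x)-\nabla f(x)\big)\big(\nabla f_i(x)-\nabla f(x)\big)^\top\preceq\sigma^2I .$$

The master knows $\mu,L,R_0,\sigma$ and $\delta$.

### 4.1. Main Results

**Theorem 1 (Upper bound).** Suppose Assumptions 1 and 2 hold and the regular workers compute exact gradients. Let $\Gamma=\log(20d\kappa(1+\mu R_0/\sigma)/\delta)$, $D\ge3$ and $T\ge C\kappa\Gamma^3(1+d/D)$. There is a $(D,T)$-protocol that, against any attack, achieves with probability at least $0.95$

$$|\hat x-x^*|\le C\Gamma^{5/2}\,\frac\sigma\mu\Big(\sqrt{\delta\rho'}+\delta\rho'\Big),\qquad\rho'=\rho(D,T/\kappa).$$

*Proof.* See Appendix A. ∎

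For the lower bounds, put $\Lambda=\log(C_0dDT/\delta)$, where $C_0$ is a large absolute constant. The next proposition is the main step. In it, $\Phi(w)$ represents the message of a regular worker holding $w$, and the workers hold Gaussian vectors with an unknown mean $sz$.

**Proposition 2 (What one round reveals).** Let $F\subset\mathbb R^d$ be a subspace, $K\subset\mathbb R^D$ compact and convex, and $\Phi:F\to K$ measurable. For independent standard Gaussian vectors $z,\xi$ in $F$, put

$$\Phi_s(z)=\mathbb E_\xi\,\Phi\big(sz+\sqrt{1-s^2}\,\xi\big).$$

Let $N\ge1$, $0<\varepsilon\le1$ and

$$0<s\le c\Lambda^{-5}\min\Big\{\frac\varepsilon{\sqrt N},\ \frac{\sqrt\varepsilon}{(DN)^{1/6}}\Big\}.\tag{1}$$

There is a procedure that knows $\Phi$ and adaptively reads at most $C\Lambda D/N$ linear measurements of $z$, and none if $N\ge\sqrt D$. It outputs $e\in K$ and a point $u$ in the affine hull of $K$. With probability at least $1-C\exp(-\Lambda)$,

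$$h(\Phi_s(z))\le h(u)+\varepsilon h(e)\quad\text{for every affine $h$ that is nonnegative on $K$.}\tag{2}$$

*Proof.* See Appendix C. ∎

By convex separation, (2) says that $\Phi_s(z)+\varepsilon M=u+\varepsilon e$ for some $M\in K$. Thus Byzantine workers of relative weight $\varepsilon$ can send a valid message that makes the sum depend on $z$ only through the measurements. The unread part of $z$ remains exactly Gaussian, so the argument can be repeated in every round.

**Theorem 2 (Lower bound).** Let $TD\ge d$, $R_0\ge\sigma\sqrt d/\mu$ and $n_0\ge C(D+d)\Lambda/\delta^2$. Write $\rho=\rho(D,T)$. For every $(D,T)$-protocol there are quadratic costs satisfying Assumptions 1 and 2 with $\kappa=1$, and an attack, such that with probability at least $1/2$,

$$|\hat x-x^*|\ge\frac c{\Lambda^6}\,\frac\sigma\mu\Big(\sqrt{\delta\rho}+\min\big\{\delta\rho,\ \sqrt\delta\,(\rho\rho_0^2)^{1/3}\big\}\Big).\tag{3}$$

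The same holds for finite protocols if also $n_0\ge8D(D+1)/\delta$.

*Proof.* See Appendix D. ∎

Define the *minimax error* as the least error that some $(D,T)$-protocol guarantees with probability $2/3$. We call $(\sigma/\mu)(\sqrt{\delta\rho_0}+\delta\rho_0)$ the *error floor*. By (3), polynomially many rounds cannot improve on it by more than logarithmic factors.

**Corollary 1 (Optimal trade-offs).** Let $\kappa=O(1)$ and assume the conditions of Theorems 1 and 2. Up to factors polynomial in $\Gamma$ and $\Lambda$:

(a) If $T\ge\delta^{3/2}d/\sqrt D$ or $\delta\rho\le1$, the minimax error is $(\sigma/\mu)(\sqrt{\delta\rho}+\delta\rho)$.

(b) For every $\delta$, reaching the error floor requires $1+d/\sqrt D$ rounds, and this many suffice.

(c) For $\sqrt\delta\le\epsilon\le1$, error $\epsilon\sigma/\mu$ is attainable if and only if $D\ge\delta^4d^2/\epsilon^8$ and $TD\ge\delta^2d^2/\epsilon^4$.

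*Proof.* If $T\ge\delta^{3/2}d/\sqrt D$, then $\delta^{3/2}\rho^2\le\rho_0^2$, so the minimum in (3) equals $\delta\rho$. If $\delta\rho\le1$, the term $\sqrt{\delta\rho}$ dominates both bounds. This proves (a). Both bounds show that error $\epsilon\sigma/\mu$ corresponds to $\delta\rho\le\epsilon^2$, which gives (c).

For (b), suppose the bracket in (3) is at most $A(\sqrt{\delta\rho_0}+\delta\rho_0)$ with $A\ge1$. If $\delta\rho_0\le1$, its first term gives $\rho\le4A^2\rho_0$. Otherwise its second term gives $\rho\le8A^3\rho_0$. For $D\le d^2$ it follows that $T\ge d/(64A^6\sqrt D)$. For $D>d^2$ necessity is trivial. Sufficiency follows from Theorem 1. ∎

### 4.2. Comparison with Stochastic ADMM and RSA: Case Studies

Take $D=d$, the message length of both methods. Under the conditions of Theorem 2, after $k\ge\delta^{3/2}\sqrt d$ iterations every protocol has worst-case squared error at least

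$$\frac c{\Lambda^{12}}\cdot\frac{\delta^2\sigma^2}{\mu^2}\Big(\frac dk+\sqrt d\Big).$$

A $1/k$ term is therefore unavoidable until $k$ reaches $\sqrt d$, even without gradient noise. On the other hand, Theorem 1 reduces the dimension factor in the squared error floor from $d$ to $\sqrt d$. In the examples, errors are in units of $\sigma/\mu$ and logarithmic factors are omitted.

**Example 1.** Let $\delta=d^{-1/3}$. Corollary 1(a) then determines the whole convergence curve. The optimal error is $d^{1/6}T^{-1/2}$ until $T=d^{1/3}$. It is then $d^{1/12}T^{-1/4}$ until $T=\sqrt d$, and $d^{-1/24}$ afterwards.

**Example 2.** Let $\delta$ be constant and $T\le\sqrt d$. The optimal error lies between $d^{1/3}T^{-1/6}$ and $d^{1/2}T^{-1/2}$. The two bounds meet at the floor $d^{1/4}$ when $T=\sqrt d$. In particular, polylogarithmically many rounds leave an error of at least $d^{1/3}$.

## 5. Conclusions

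We studied Byzantine-robust learning when the master sees only sums of messages checked against a public set. For well-conditioned problems and large cohorts, we determined up to logarithmic factors the number of rounds needed to reach the error floor, and the resources needed for any error up to $\sigma/\mu$.

Two gaps remain. Our error bounds do not match when $T<\delta^{3/2}d/\sqrt D$ and $\delta\rho>1$, as in Example 2. Also, the upper bound spends a factor $\kappa$ in rounds that the lower bound does not account for.

## Appendix A. Proofs of Proposition 1 and Theorem 1

**Step 1. Location.** Suppose the midpoint $v$ is below $\langle u,\bar y\rangle-3\sigma$. By Chebyshev's inequality, at least $8r/9$ regular workers submit $+1$. The sum is then at least $7r/9-q>0$. The opposite case is symmetric. Hence the interval always meets $[\langle u,\bar y\rangle-3\sigma,\langle u,\bar y\rangle+3\sigma]$. After $O(\Gamma)$ bisections the answer is within $4\sigma$ of $\langle u,\bar y\rangle$.

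**Step 2. Discarding long vectors.** By Step 1, $|a-\bar y|\le4\sigma\sqrt d$. Every $i\in\mathcal R\setminus\mathcal R'$ therefore has $|y_i-\bar y|>\tau\sigma\sqrt d$. By Markov's inequality these workers form a fraction at most $\tau^{-2}\le1/16$ of $\mathcal R$.

Let $\bar y'$ and $\Sigma$ be the mean and covariance over $\mathcal R'$, and put $v_i=y_i-\bar y'$. Using Cauchy–Schwarz for the first bound,

$$|\bar y'-\bar y|\le2\sigma/\tau,\qquad\Sigma\preceq2\sigma^2I,\qquad|v_i|\le4\tau\sigma\sqrt d\quad(i\in\mathcal R').$$

**Step 3. Random blocks.** Put $\gamma=C_1\sigma\sqrt\Gamma/\bar\rho$, so that $\gamma/t\le1/4$. Define

$$G(u)=\Big(\frac1{|\mathcal R'|}\sum_{i\in\mathcal R'}\big(|\langle u,v_i\rangle|-t\big)_+^2\Big)^{1/2}.$$

We claim that, with probability at least $1-\exp(-3\Gamma)$, every unit vector $u$ in the span of any block satisfies

$$G(u)\le\gamma,\qquad|u^\top\Sigma u-\operatorname{tr}\Sigma/d|\le\sigma\gamma.\tag{4}$$

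For $u$ uniform on the sphere, $\langle2u,v_i\rangle$ is sub-Gaussian with parameter $C\tau\sigma$. Since $\tau^2\le16/\delta$, a large $C_1$ gives $\mathbb EG(2u)^2\le\sigma^2/d$. The function $G$ is convex and $\sqrt2\sigma$-Lipschitz. The function $u^\top\Sigma u$ is $4\sigma^2$-Lipschitz on the sphere and has mean $\operatorname{tr}\Sigma/d$.

In each block, fix a $1/4$-net of the unit sphere with at most $9^b$ points, in block coordinates. Each net point is uniform on the sphere of $\mathbb R^d$. Concentration on the sphere [29] and a union bound give deviations at most $C\sqrt{(b+\Gamma)/d}$ times the Lipschitz constant at all net points. Thus $G(2u)\le\gamma$ and $|u^\top\Sigma u-\operatorname{tr}\Sigma/d|\le\sigma\gamma/2$ on the nets. The unit ball lies in the convex hull of the doubled net, and the norm of a quadratic form is at most twice its maximum absolute value on the net. This proves (4).

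**Step 4. One moment round.** Assume (4), and let $U$ be any $k$-dimensional subspace of a block. By Steps 1 and 2, $|a^U-P_U\bar y'|\le t\sqrt k$. Let $\mathcal A\subset\mathcal R'$ be the workers that submit $0$. Each has $|P_Uv_i|>2t\sqrt k$. For an orthonormal basis $(u_l)$ of $U$,

$$|P_Uv_i|\le t\sqrt k+\Big(\sum_l\big(|\langle u_l,v_i\rangle|-t\big)_+^2\Big)^{1/2}.$$

So (4) gives $|\mathcal A|/|\mathcal R'|\le\gamma^2/t^2\le1/16$. For every unit $u\in U$ it follows that

$$\frac1{|\mathcal R'|}\sum_{i\in\mathcal A}\langle u,v_i\rangle^2\le4\gamma^2,\qquad\frac1{|\mathcal R'|}\Big|\sum_{i\in\mathcal A}\langle u,v_i\rangle\Big|\le\frac{2\gamma^2}t .$$

Let $w_R$ and $\Sigma_R$ be the mean and covariance of the submitted regular vectors. The last display and (4) give, for some scalar $\alpha$,

$$|a^U+w_R-P_U\bar y'|\le3\gamma^2/t,\qquad\alpha I\preceq\Sigma_R\preceq(\alpha+\eta)I,\qquad\eta=C(\sigma\gamma+\gamma^2).$$

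The Byzantine messages add up to the moments of a nonnegative measure of mass at most $q$ on the ball of radius $3t\sqrt k$. Let $w_B$ and $\Sigma_B$ be its mean and covariance, and $\theta$ its share of the total mass. More than $m/2$ regular workers contribute, so $\theta/(1-\theta)\le2\delta$. We have $\hat w-w_R=\theta(w_B-w_R)$ and

$$\hat\Sigma=(1-\theta)\Sigma_R+\theta\Sigma_B+\theta(1-\theta)(w_B-w_R)(w_B-w_R)^\top .$$

Hence $W=\hat\Sigma-(1-\theta)\alpha I$ satisfies

$$(\hat w-w_R)(\hat w-w_R)^\top\preceq2\delta W,\qquad\operatorname{tr}W\le k(\eta+90\delta t^2).$$

The eigenvalues of $W\succeq0$ on $U_-$ are at most $2\operatorname{tr}W/k$. The recorded vector is therefore within squared distance $C(\delta\eta+\delta^2t^2+\gamma^4/t^2)$ of $P_{U_-}\bar y'$.

**Step 5. Summation.** The subspaces $U_-$ form an orthogonal decomposition of $\mathbb R^d$ into at most $C\bar\rho^2\Gamma$ pieces. Since $\eta\le C\sigma^2\Gamma/\bar\rho$,

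$$|\hat y-\bar y|^2\le C\sigma^2\Gamma^2\big(\delta\bar\rho+\delta^2\bar\rho^2\tau^2+\tau^{-2}\big)\le C\sigma^2\Gamma^2\big(\delta\bar\rho+\delta^2\bar\rho^2\big).$$

There are $O(\Gamma)$ halving levels. Each uses $O(\Gamma(1+d/D))$ location rounds and $O(1+db/D)$ moment rounds. This proves Proposition 1. ∎

**Proof of Theorem 1.** Start at $x^0=0$. Let $x^{k+1}$ be the projection of $x^k-\hat y^k/L$ onto the ball of radius $R_0$, where $\hat y^k$ is the output of Algorithm 1 with $\Delta=2LR_0$. Run $\lceil\kappa\Gamma\rceil$ iterations. All calls succeed with probability at least $1-2\kappa\Gamma\exp(-3\Gamma)\ge0.95$.

If $\mathcal E$ is the error bound of Proposition 1, then

$$|x^{k+1}-x^*|\le(1-1/\kappa)|x^k-x^*|+\mathcal E/L .$$

The final error is at most $\exp(-\Gamma)R_0+\mathcal E/\mu\le2\mathcal E/\mu$. The number of rounds is at most $C\kappa\Gamma^3(1+db/D)$. This is at most $T$ for

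$$b=\Big\lfloor\min\big\{d,\ \sqrt{D/3},\ cTD/(\kappa\Gamma^3d)\big\}\Big\rfloor\ge1,$$

and this choice gives $\bar\rho\le C\Gamma^{3/2}\rho(D,T/\kappa)$. ∎

## Appendix B. Supporting Lemmas

We use the following published results. Here $g$ is a standard Gaussian vector.

- **(F1)** [25] For compact $K\subset\mathbb R^D$, there is a probability measure $Q$ on $K$ with $\max_Kh^2\le(D+1)\int h^2dQ$ for all affine $h$.
- **(F2)** [26, Section 3.2] For $p\ge2$, a real polynomial $P$ of degree $j$ satisfies $\|P(g)\|_{L^p}\le p^{j/2}\|P(g)\|_{L^2}$. If $j\le2$ and $P$ takes values in a seminormed space, then $(\mathbb E\|P(g)\|^p)^{1/p}\le Cp^{j/2}\,\mathbb E\|P(g)\|$.
- **(F3)** [27, Chapter X] For each $J$ there are finitely many nodes $\theta_l$ and weights $w_l$ with $\sum|w_l|=J$ such that $\psi'(\theta)=\sum_lw_l\psi(\theta+\theta_l)$ for all trigonometric polynomials $\psi$ of degree at most $J$.
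- **(F4)** [28] If $\mathbb P(g\in Z)\ge\exp(-v)$, then $g$ can be coupled with a random vector $y\in Z$ so that $\mathbb E|g-y|^2\le2v$.
- **(F5)** [22, Chapters 2–3] For every norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, there is a positive definite $A$ with $\mathbb E\|Ag\|\cdot\mathbb E\|A^{-1}g\|_*\le Cn\log(2n)$.

Fix $F$, $K$ and $\Phi$ as in Proposition 2. Let $\mathcal H$ be the cone of affine functions that are nonnegative on $K$, and let $o\in K$ be the barycenter of $Q$. By (F1),

$$\max_Kh\le(D+1)h(o)\qquad(h\in\mathcal H).\tag{5}$$

Let $\varphi_j^h$ be the degree-$j$ Hermite component of $h\circ\Phi$. It is linear in $h$. Write

$$\varphi_1^h(x)=\langle\beta_h,x\rangle,\qquad\varphi_2^h(x)=x^\top B_hx-\operatorname{tr}B_h,$$

with $B_h$ symmetric. For fixed $|s|<1$, Mehler's formula gives, for almost every $x$ and simultaneously for all affine $h$,

$$h(\Phi_s(x))=h(\mathbb E\Phi)+\sum_{j\ge1}s^j\varphi_j^h(x).\tag{6}$$

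Note that $\Phi_s(x)\in K$, also for negative $s$.

For fixed $j$, the functions $\varphi_j^h$ span a space of dimension at most $D+1$. Let $\chi_j^2$ be the sum of the squares of an $L^2$-orthonormal basis of this space. By Cauchy–Schwarz and (F2),

$$|\varphi_j^h(x)|\le\|\varphi_j^h\|_{L^2}\chi_j(x),\qquad\mathbb E\chi_j\le\sqrt{D+1},\qquad\|\chi_j\|_{L^\Lambda}\le\Lambda^{j/2}\sqrt{D+1}.\tag{7}$$

**Lemma 1 (High degrees).** Let $j_0\ge1$ and $0<s\le1/(2\Lambda)$. With probability at least $1-\exp(-\Lambda)$, all $h\in\mathcal H$ satisfy

$$\sum_{j\ge j_0}s^j|\varphi_j^h(z)|\le C\sqrt D\,(s\Lambda)^{j_0}\big(h(\mathbb E\Phi)+h(o)\big).$$

*Proof.* By homogeneity, assume $h(\mathbb E\Phi)+h(o)\le1$. Then $\varphi=h\circ\Phi$ has mean at most $1$ and takes values in $[0,\exp\Lambda]$. So $\|\varphi\|_{L^{\Lambda/(\Lambda-1)}}\le3$. Hölder's inequality and (F2) give

$$\|\varphi_j^h\|_{L^2}^2=\mathbb E[\varphi\varphi_j^h]\le3\Lambda^{j/2}\|\varphi_j^h\|_{L^2}.$$

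The sum is thus at most $3\sum_{j\ge j_0}s^j\Lambda^{j/2}\chi_j(z)$, which does not depend on $h$. By (7), its $L^\Lambda$ norm is at most $6\sqrt{D+1}(s\Lambda)^{j_0}$. Apply Markov's inequality. ∎

Call a family $(p_h)_{h\in\mathcal H}$ of functions of a standard Gaussian vector $x$ **$\lambda$-witnessed** if there are measurable $k(x)\in K$ and $R(x)\ge0$, with $\mathbb ER\le1$, such that almost surely

$$p_h(x)\le\lambda\big(h(k(x))+R(x)h(o)\big)\quad\text{for all }h\in\mathcal H .$$

Because $K$ is convex and $h$ is affine, this property survives averaging over some coordinates of $x$. It also survives adding two families, in which case their parameters add. Both operations preserve any common bound on $\mathbb ER$.

**Lemma 2 (Witnesses).** The following families are $C\Lambda^2$-witnessed, with $\mathbb ER\le\exp(-\Lambda)$:

(a) $|\langle\beta_h,x\rangle|+|B_hx|$, for $x\in F$;

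(b) $|x^\top B_hy|$, for $(x,y)\in U\times U'$ and any subspaces $U,U'\subset F$.

*Proof.* Let $J=\lceil4\Lambda\rceil$ and $P(s)=\sum_{j=0}^Js^j\varphi_j^h(x)$. The trigonometric polynomial $\psi(\theta)=P(\frac12\sin\theta)$ has $\psi'(0)=\varphi_1^h(x)/2$ and $\psi''(0)=\varphi_2^h(x)/2$. Apply (F3) once and twice. This gives a finitely supported probability measure $\varpi$ on $[-\frac12,\frac12]$, depending only on $J$, with

$$|\varphi_1^h(x)|+|\varphi_2^h(x)|\le4J^2\int|P(s)|\,d\varpi(s).$$

By (5), (6), (7) and $h(\Phi_s(x))\ge0$,

$$|P(s)|\le h(\Phi_s(x))+R(x)h(o),\qquad R=(D+1)\sum_{j>J}2^{-j}\chi_j .$$

Here $\mathbb ER\le(D+1)^{3/2}2^{-J}\le\exp(-\Lambda)$. So $|\varphi_1^h|+|\varphi_2^h|$ is $4J^2$-witnessed, with $k(x)=\int\Phi_s(x)\,d\varpi(s)$.

Next,

$$2x^\top B_hy=\varphi_2^h\Big(\frac{x+y}{\sqrt2}\Big)-\varphi_2^h\Big(\frac{x-y}{\sqrt2}\Big).$$

This proves (b) on $F\times F$. Averaging over the components outside $U$ and $U'$, with Jensen's inequality, proves (b) in general. Finally, $\mathbb E_y|x^\top B_hy|=\sqrt{2/\pi}\,|B_hx|$ gives (a). ∎

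Put $V=D\log(2D+3)+\log4$, so that $V\le CD\Lambda$.

**Lemma 3 (Pigeonhole).** Let $(p_h)$ be $\lambda$-witnessed. Let $x_1,\dots,x_n$ be standard Gaussian vectors, possibly dependent, and let $\Omega$ be an event of probability at least $3/4$. There is a deterministic $e\in\frac14K+\frac34o$ such that, with probability at least $\exp(-V)$, the event $\Omega$ holds and

$$\frac1n\sum_ip_h(x_i)\le4\lambda h(e)\quad\text{for all }h\in\mathcal H .$$

*Proof.* With probability at least $1/4$, both $\Omega$ and $\frac1n\sum_iR(x_i)\le2$ hold. By the volume bound for nets, $K$ is covered by at most $(2D+3)^D$ sets $u+(K-K)/(D+1)$ with $u\in K$. So for some $u$, with probability at least $\exp(-V)$, both events hold and $\frac1n\sum_ik(x_i)$ lies in the corresponding set.

On this event, (5) gives $\frac1n\sum_ih(k(x_i))\le h(u)+h(o)$. Take $e=(u+3o)/4$. ∎

**Lemma 4 (Linear terms).** Let $(p_h)$ be a $\lambda$-witnessed family of seminorms on a subspace $U\subset\mathbb R^d$, and let $N$ be a power of two. There are $e\in K$, a seminorm $\|\cdot\|$ on $U$, and a subspace $E\subset U$ with $\dim E\le16V/N$ such that

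$$p_h(v)\le\|v\|\,h(e)\quad(v\in U,\ h\in\mathcal H),\qquad\mathbb E\|g_{U\cap E^\perp}\|\le C\lambda\Lambda^2\sqrt N .$$

*Proof.* **Step 1. A set of large measure.** Apply Lemma 3 to $N$ independent vectors $x_i$, with $\Omega$ the whole space, to obtain $e$. Define the closed symmetric convex set

$$Z=\{v\in U:\ p_h(v)\le4\lambda\sqrt N\,h(e)\ \text{ for all }h\in\mathcal H\}.$$

Let $(H_{li})$ be an $N\times N$ Hadamard matrix. The vectors $g_l=N^{-1/2}\sum_iH_{li}x_i$ are again independent standard Gaussians. On the event of Lemma 3, the triangle inequality puts *all* of them in $Z$. Therefore

$$\mathbb P(g\in Z)\ge\exp(-V/N).\tag{8}$$

In particular $Z$ has interior, so it is the unit ball of a finite seminorm $\|\cdot\|_Z$.

The Gaussian measures of parallel sections of $Z$ form an even log-concave function, so the central section is the largest. Hence (8) also holds for $g_W$, for every subspace $W\subset U$.

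**Step 2. A good subspace of half the dimension.** Let $W\subset U$ have dimension $n\ge16V/N$, and suppose $\|\cdot\|_Z$ is a norm on $W$. Take $A$ from (F5) and scale it to have median eigenvalue $1$. Let $W_+$ and $W_-$ be spanned by its eigenvectors with eigenvalues at least $1$ and at most $1$, respectively. Both have dimension at least $n/2$. Comparing covariances,

$$\mathbb E\|g_{W_+}\|_Z\cdot\mathbb E\|g_{W_-}\|_*\le Cn\log(2n).$$

Put $n_-=\dim W_-\ge8V/N$. By (F4), couple $g_{W_-}$ with $y\in Z\cap W_-$ at mean squared distance at most $2V/N$. Then

$$\mathbb E\|g_{W_-}\|_*\ge\mathbb E\langle g_{W_-},y\rangle\ge n_--\sqrt{2n_-V/N}\ge n/4 .$$

Thus $\mathbb E\|g_{W_+}\|_Z\le C\Lambda$.

**Step 3. Iteration.** Start with $W$ equal to the orthogonal complement in $U$ of the kernel of $\|\cdot\|_Z$. Repeatedly replace $W$ by $W\cap W_+^\perp$. After at most $C\Lambda$ steps its dimension is below $16V/N$. Call this last space $E$. The triangle inequality gives $\mathbb E\|g_{U\cap E^\perp}\|_Z\le C\Lambda^2$. Set $\|\cdot\|=4\lambda\sqrt N\,\|\cdot\|_Z$. ∎

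**Lemma 5 (Quadratic terms).** Let $U\subset F$ be a subspace and $e\in K$. Suppose a seminorm on $U$ satisfies $|B_hv|\le\|v\|h(e)$ for all $v\in U$ and $h\in\mathcal H$, and $\mathbb E\|g_U\|\le G$. Let $M\le3D$ be a power of two. There is $e'\in K$ such that, with probability at least $1-\exp(-\Lambda)$, all $h\in\mathcal H$ satisfy

$$\big|g_U^\top B_hg_U-\operatorname{tr}(P_UB_h)\big|\le C\big(\Lambda^3M+\Lambda^2G\sqrt{D/M}\big)\,h(e').$$

*Proof.* Take independent standard Gaussians $x_1,\dots,x_M,y_1,\dots,y_M$ in $U$. With a Hadamard matrix of order $M$, put

$$u_l=M^{-1/2}\sum_iH_{li}x_i,\qquad v_l=M^{-1/2}\sum_iH_{li}y_i .$$

By (F2), the event $\Omega=\{\max_l\|u_l\|\le C\sqrt\Lambda\,G\}$ has probability at least $3/4$.

Apply Lemmas 2(b) and 3 to the $M^2$ pairs $(x_i,y_j)$ and the event $\Omega$, obtaining a point $e''$. Since $|u_l^\top B_hv_l|\le M^{-1}\sum_{i,j}|x_i^\top B_hy_j|$, with probability at least $\exp(-V)$ every pair $(u_l,v_l)$ lies in

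$$Z=\big\{(u,v):\ \|u\|\le C\sqrt\Lambda\,G,\ \ |u^\top B_hv|\le C\Lambda^2Mh(e'')\text{ for all }h\in\mathcal H\big\}.$$

These $M$ pairs are independent standard Gaussians, so $Z$ has Gaussian measure at least $\exp(-V/M)$.

By (F4), couple a standard Gaussian pair $(g,g')$ in $U\times U$ with $(u,v)\in Z$ at mean squared distance at most $2V/M$. Put $e'=(e+e'')/2$ and $\mathcal H'=\{h\in\mathcal H:h(e')\le1\}$. From

$$g^\top B_hg'=u^\top B_hv+(g-u)^\top B_hg'+u^\top B_h(g'-v),$$

Cauchy–Schwarz and (F2) give

$$\mathbb E\sup_{h\in\mathcal H'}|g^\top B_hg'|\le C\big(\Lambda^2M+\Lambda G\sqrt{D/M}\big).\tag{9}$$

Finally,

$$g^\top B_hg-\operatorname{tr}(P_UB_h)=\mathbb E_{g'}\big[(g+g')^\top B_h(g-g')\big],$$

and $(g\pm g')/\sqrt2$ are independent standard Gaussians. By Jensen's inequality, the expected supremum over $\mathcal H'$ of the absolute value of the left side is at most twice (9). This supremum is a seminorm of a vector-valued quadratic polynomial. Applying (F2) with $p=\Lambda$ and Markov's inequality completes the proof. ∎

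## Appendix C. Proof of Proposition 2

Each bound below holds simultaneously for all $h\in\mathcal H$, outside an event of probability $O(\exp(-\Lambda))$.

**Case 1: $N\ge\sqrt D$.** Read nothing. Set $u=\mathbb E\Phi$ and $e=(\mathbb E\Phi+o)/2$. Let $t=1/(2\Lambda D^{1/4})$. Since $h(\Phi_{-t}(z))\ge0$, formula (6) and Lemma 1 with $j_0=2$ give $t\varphi_1^h(z)\le Ch(e)$. Applying Lemma 1 again at $s$,

$$h(\Phi_s(z))-h(u)\le C\big(s\Lambda D^{1/4}+s^2\Lambda^2\sqrt D\big)h(e).$$

By (1), this is at most $\varepsilon h(e)$.

**Case 2: $N<\sqrt D$.** Round $N$ up to a power of two, which affects only constants.

*First batch of measurements.* Apply Lemma 4 to the family in Lemma 2(a). We obtain $e_1$, a subspace $E_1$ and a seminorm such that, with $F_1=F\cap E_1^\perp$,

$$|\langle\beta_h,v\rangle|+|B_hv|\le\|v\|h(e_1),\qquad\mathbb E\|z_{F_1}\|\le C\Lambda^4\sqrt N .$$

Read $z_{E_1}$. By (F2),

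$$|\langle\beta_h,z_{F_1}\rangle|\le C\Lambda^{9/2}\sqrt N\,h(e_1).\tag{10}$$

Apply Lemma 5 on $F_1$, with $M$ the least power of two that is at least $(DN)^{1/3}$. It gives $e_2$ with

$$\big|z_{F_1}^\top B_hz_{F_1}-\operatorname{tr}(P_{F_1}B_h)\big|\le C\Lambda^6(DN)^{1/3}h(e_2).\tag{11}$$

*Second batch of measurements.* Consider the seminorms $p_h(v)=|z_{E_1}^\top B_hv|$ on $F_1$. Lemma 2(b) supplies a witness on $E_1\times F_1$ with $\mathbb ER\le\exp(-\Lambda)$. By Markov's inequality, the conditional mean of $R$ given $z_{E_1}$ is at most $1$ with probability at least $1-\exp(-\Lambda)$. If it is not, the procedure stops and outputs $u=e=o$.

Otherwise $(p_h)$ is $C\Lambda^2$-witnessed, and Lemma 4 gives $e_3$ and $E_2\subset F_1$. Read $z_{E_2}$ and put $F_2=F_1\cap E_2^\perp$. Given $z_{E_1}$, the vector $z_{F_2}$ is standard Gaussian in $F_2$. So (F2) gives

$$|z_{E_1}^\top B_hz_{F_2}|\le C\Lambda^{9/2}\sqrt N\,h(e_3).\tag{12}$$

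In total we have read at most $32V/N\le C\Lambda D/N$ measurements.

*Output.* The expression

$$h(\mathbb E\Phi)+s\langle\beta_h,z_{E_1}\rangle+s^2\big(z_{E_1}^\top B_hz_{E_1}-\operatorname{tr}(P_{E_1}B_h)+2z_{E_1}^\top B_hz_{E_2}\big)$$

depends on $z$ only through the measurements. It is linear in the restriction of $h$ to $K$ and equals $1$ at $h\equiv1$. It is therefore $h(u)$ for a point $u$ in the affine hull of $K$. Let $e$ be the average of $e_1,e_2,e_3,\mathbb E\Phi$ and $o$.

The remaining terms of (6) are bounded by (10), (11), (12) and Lemma 1 with $j_0=3$. Hence

$$h(\Phi_s(z))-h(u)\le C\big(s\Lambda^{9/2}\sqrt N+s^2\Lambda^6(DN)^{1/3}+s^3\Lambda^3\sqrt D\big)h(e).$$

By (1), the right side is at most $\varepsilon h(e)$ when $c$ is small. ∎

The choices in these proofs need satisfy their inequalities only up to constant factors. They can thus be taken from countable dense families, which makes them measurable in the history when the proposition is applied repeatedly.

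## Appendix D. Proof of Theorem 2

First suppose $\rho=1$. Use the costs $f_i(x)=\frac\mu2|x|^2-\langle y_i,x\rangle$. Let $q$ workers hold a common vector $y_i$ of length $\sigma/\sqrt\delta$, and let the others hold $0$. The master cannot tell whether those $q$ workers are regular or are Byzantine workers following the protocol. Both instances are admissible, and their minimizers are $\sigma\sqrt\delta/\mu$ apart. This is the standard argument [12], and it proves (3).

Now let $\rho>1$. Put $N_0=\min\{\sqrt D,TD/d\}\ge1$. Then $D<d^2$, and

$$\rho=\sqrt{d/N_0},\qquad\rho_1:=(\rho\rho_0^2)^{1/3}=\frac{\sqrt d}{(DN_0)^{1/6}} .$$

Since $\rho\le d/\sqrt D=\rho_0^2$, we have $\rho_1^2\ge\rho$.

**Step 1. A random instance.** Choose $p$ and $s$ by

$$(p,\ s\sqrt d)=\begin{cases}\big(1,\ c\Lambda^{-6}\min\{\delta\rho,\sqrt\delta\rho_1\}\big)&\text{if }\delta\rho\ge1,\\[2pt]\big(\delta\rho,\ c\Lambda^{-6}\big)&\text{if }\delta\rho<1.\end{cases}$$

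Put $\eta=\delta/16$, $\varepsilon=\eta/p\le1$ and $N=\min\{\sqrt D,C'\Lambda TD/d\}$. We take $C'$ so large that $T$ applications of Proposition 2 read at most $d/2$ measurements. Since $N\le C'\Lambda N_0$, condition (1) holds for small $c$.

Draw $z\sim\mathcal N(0,I_d)$. Independently, make each worker Byzantine with probability $\delta/2$. Make each regular worker *active* with probability $p$, and *idle* otherwise. Use the quadratic costs above, with $y_i=0$ for idle workers. For active workers take independent standard Gaussians $\xi_i$ and set

$$y_i=\frac\sigma{30\sqrt p}\,w_i,\qquad w_i=sz+\sqrt{1-s^2}\,\xi_i .$$

The minimizer is $x^*=\bar y/\mu$, where $\bar y$ is the regular mean.

Let $r_a$ be the number of active workers. Since $pm\ge\delta m\ge Cd$, standard binomial and Gaussian matrix bounds [29] give, with probability at least $0.9$,

$$m-r\le q,\qquad\frac p2\le\frac{r_a}r\le3p,\qquad|z|\le10\sqrt d,\qquad\frac1{r_a}\sum_{i\text{ active}}\xi_i\xi_i^\top\preceq4I.\tag{13}$$

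On this event the instance is admissible. If $p=1$, the covariance of the $y_i$ is at most $(4/900)\sigma^2I$. If $p<1$, then $s\sqrt d\le1$, and their second moment is at most $\frac{3\cdot2(100+4)}{900}\sigma^2I\preceq\sigma^2I$. In both cases $|\bar y|\le\sigma\sqrt d$.

**Step 2. An ideal execution.** Let $\omega$ denote the master's randomness. We define a sequence of sums to feed to the master, using only $\omega$ and $z$. We also maintain an unread subspace $F$, initially $\mathbb R^d$. The history will depend on $z$ only through the measurements read so far. Given $\omega$ and these measurements, $z_F$ is standard Gaussian in $F$.

Consider a round with cohort $S$ of size $n$ and validity set $K$, and hold the broadcasts so far fixed. For $x\in F$, let $\Phi(x)$ be the expected message of an active worker with

$$w_i=x+sz_{F^\perp}+\sqrt{1-s^2}\,\xi_{F^\perp}.$$

The expectation is over a uniform $i\in S$, a standard Gaussian $\xi$, and the worker's private randomness. Define $\Phi^0\in K$ likewise for idle workers. Given $(\omega,z)$, the mean active message is $\Phi_s(z_F)$.

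Apply Proposition 2 to obtain $u$ and $e$, and remove the measured directions from $F$. Let $0\le\ell\le\delta n/4$ be an integer; for convex validity sets take $\ell=0$. Define

$$\mathcal L(h)=(1+\eta)n\Big[(1-8\eta)\big((1-p)h(\Phi^0)+p\,h(u)\big)+\eta h(e)\Big]+\theta h(o),$$

where $\theta$ is chosen so that $\mathcal L(1)=n-\ell$. Since $(1+\eta)(1-7\eta)\le1-6\eta$ and $\ell\le4\eta n$, we have $\theta\ge2\eta n$. Write $\mathcal L(h)=(n-\ell)h(\bar u)$, with $\bar u$ in the affine hull of $K$. For convex validity sets, the ideal sum is $n\bar u$.

**Step 3. Sampling fluctuations.** Condition on $(\omega,z)$. The ideal broadcasts are then fixed, so the workers' roles and their responses $M_i$ to these broadcasts are independent across $i$. Define measures on $K$ by

$$\nu_0=\sum_{i\in S}\mathbb P(i\in\mathcal R,\ M_i\in\cdot\,),\qquad\nu=\nu_0+nQ .$$

Let $\mathsf k$ be the reproducing kernel of the affine functions in $L^2(\nu)$. By (F1), $|\mathsf k(v,v')|\le(D+1)/n$ on $K\times K$. Put

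$$Y(v)=\sum_{i\in S\cap\mathcal R}\mathsf k(M_i,v)-\int\mathsf k(v',v)\,d\nu_0(v').$$

This is a sum of $n$ independent centered terms, each bounded by $2(D+1)/n$. Its variance is at most $\int\mathsf k(v',v)^2d\nu(v')=\mathsf k(v,v)\le(D+1)/n$. Bernstein's inequality gives

$$\mathbb E\int(Y-\eta)_+\,d\nu\le4n(D+1)\exp\Big(-\frac{\eta^2n}{4(D+1)}\Big).$$

Since $n\ge CD\Lambda/\delta^2$, Markov's inequality shows that $\int(Y-\eta)_+d\nu\le\eta n/(D+1)$ with probability at least $1-\exp(-\Lambda)$. On this event, the reproducing property and (5) give, for all $h\in\mathcal H$,

$$\sum_{i\in S\cap\mathcal R}h(M_i)=\int h\,d\nu_0+\int hY\,d\nu\le(1+\eta)\int h\,d\nu_0+2\eta n\,h(o).$$

Also, $\int h\,d\nu_0=n(1-8\eta)\big((1-p)h(\Phi^0)+p\,h(\Phi_s(z_F))\big)$. Combining this with (2) and $p\varepsilon=\eta$ yields

$$\sum_{i\in S\cap\mathcal R}h(M_i)\le(n-\ell)h(\bar u)\qquad\text{for all }h\in\mathcal H.\tag{14}$$

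By a union bound, (14) holds in all $T$ rounds with probability at least $0.95$.

**Step 4. The attack.** Taking $h\equiv1$ in (14) shows that $j=n-\ell-|S\cap\mathcal R|$ is nonnegative. The cohort contains $j+\ell$ Byzantine workers. Put

$$y=(n-\ell)\bar u-\sum_{i\in S\cap\mathcal R}M_i .$$

For any vector $v$, apply (14) to $h(x)=\max_K\langle v,\cdot\rangle-\langle v,x\rangle$. This gives $\langle v,y\rangle\le j\max_K\langle v,\cdot\rangle$, so $y\in jK$.

When $\ell=0$, each Byzantine worker submits $y/j$; if $j=0$, then $y=0$. The sum is exactly $n\bar u$. The attack needs only $z$, the broadcasts and the regular messages. By induction on the rounds, the real and ideal executions coincide whenever (14) holds throughout.

**Step 5. The error.** The final unread subspace $F$ has dimension at least $d/2$. Condition on $\omega$, the measurements, the roles and all $\xi_i$. The ideal output $\hat x$ is then fixed, while

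$$x^*=\text{a fixed vector}+\frac{\sigma s}{30\mu\sqrt p}\cdot\frac{r_a}r\,z_F .$$

Any fixed ball of radius $c\sqrt d$ contains $z_F$ with probability at most $0.05$. So with probability at least $0.8$, the event (13) holds, the attack succeeds, and

$$|\hat x-x^*|\ge c\,\frac\sigma\mu\sqrt p\;s\sqrt d .$$

Substituting $p$ and $s$, and using $\rho_1^2\ge\rho$, gives (3). By averaging, we can fix $z$, the roles and the $\xi_i$ so that the instance is admissible and (3) holds with probability at least $1/2$.

**Step 6. Finite protocols.** Let $K$ be a subset of a group with at most $2^D$ elements. After subtracting a fixed valid element from all messages, assume $0\in K$. Take a maximal family $k_1,\dots,k_{D'}\in K$ with distinct subset sums. Then $D'\le D$. By maximality, every element of $K$ is a combination of the $k_l$ with coefficients in $\{-1,0,1\}$.

Lift each element of $K$ to one such coefficient vector, with $0$ lifted to $0$ and $k_l$ to the $l$-th unit vector. The sum of the lifts determines the sum in the group. Apply Steps 2–4 to the convex hull $\tilde K$ of the lifts, with $\ell=2D(D+1)\le\delta n/4$. As the ideal lifted sum, take the integer vector

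$$\lceil(n-\ell)\bar u\rceil+(D+1)\mathbf 1,\tag{15}$$

where the ceiling is coordinatewise.

Step 4 gives $y\in j\tilde K$. By Carathéodory's theorem, $y$ is a combination of at most $D+1$ lifts with weights $\alpha_l\ge0$ summing to $j$. Let $\lfloor\alpha_l\rfloor$ Byzantine workers submit the corresponding elements.

The difference between (15) and the sum of all lifts assigned so far is an integer vector with entries in $[0,2D+2]$. It is a sum of at most $\ell$ unit vectors. At least $\ell$ Byzantine workers remain, so they can supply these vectors, with any others submitting $0$. The ideal sum is attained exactly, and Step 5 applies unchanged. ∎
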